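\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bD}{{\bf D}}
\newcommand{\by}{{\bf y}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bt}{{\bf t}}
\newcommand{\br}{{\bf r}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{The discrete sign problem near the Nyquist rate:\\ a sharp threshold and recovery at constant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a vector $\bF\in\mathbb{R}^N$, whose discrete Fourier transform is supported on $\tau+1$ consecutive indices, from noisy measurements of $|\bF|$. Leshem, Raz, Jaffe and Nadler proved that without noise the solution is unique up to sign when $N>2\tau$. We show that for a Gaussian random signal at a small noise level $\sigma$, the factor $2$ can be replaced by
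\[
1+\frac{1+o(1)}{\log_2(1/\sigma)},
\]
and that this is sharp. First, above this oversampling ratio we recover the signal with relative error $O(\sigma)$, uniformly in $N$ and in time almost linear in $N$. Next, we prove that below it, under Gaussian noise, the relative error of every estimator is bounded away from zero. Finally, at any fixed ratio above one we recover all the signs in polynomial time under arbitrary perturbations of inverse polynomial size.
\end{abstract}

\section{Introduction}

Many detectors record the magnitude of a wave and discard its phase. When the measured quantity is real, one sign per sample is lost, and it is natural to ask how much oversampling makes up for the loss. For bandlimited functions on the line, Thakur \cite{Thakur} showed that more than twice the Nyquist rate suffices. Leshem, Raz, Jaffe and Nadler \cite{LRJN} studied the finite dimensional version, which they called the {\em sign problem}: recover $\bF\in\mathbb{R}^N$ from $|\bF|$, given that its discrete Fourier transform has a support of length $\tau+1$. Their Theorem 1 states that the solution is unique up to a global sign if $N>2\tau$. They also gave an algorithm, proved it correct for noise-free data at a higher sampling rate, and left its robustness to noise as an open problem.

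If uniqueness is required for all signals, the condition $N>2\tau$ cannot be weakened \cite{BCE}. Moreover, worst case stability constants for bandlimited sign retrieval grow exponentially with the dimension \cite{AG,CCD}. Both obstructions come from specially constructed signals. In this paper we determine how many samples a {\em typical} signal needs, when each sample carries noise whose level $\sigma$ need not decrease with $N$.

Our results are stated in Section \ref{Sec:Threshold}. First, Theorem \ref{Thm:Main} shows that recovery with relative error $O(\sigma)$ is possible once the number of excess samples $N-\tau-1$ is slightly larger than $N/\log_2(1/\sigma)$. At low noise this is about half the total number of samples required in \cite{LRJN}. Second, Theorem \ref{Thm:Converse} shows that with slightly fewer excess samples no method succeeds. Third, Theorem \ref{Thm:Exact} gives exact recovery of the signs from noise-free or slightly perturbed data. Section \ref{Sec:Alg} describes the algorithm behind Theorem \ref{Thm:Main}. It finds the signs on short windows, and then aligns the windows over growing distances using frequencies at the edge of the band.

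Below twice the Nyquist rate, it follows from Fickus, Mixon, Nelson and Wang \cite{FMNW} that $\tau+2$ exact magnitudes determine almost every signal. That argument gives neither a noise bound nor an efficient algorithm. For independent Gaussian {\em measurement vectors} much more is known. Lattice reduction attains the minimal number of samples when the noise is zero or exponentially small \cite{AHSS,SZB}, and the optimal error for random signals has been computed \cite{BKMMZ}. These proofs use the randomness of the measurements, whereas here the measurements are fixed, and each is concentrated at one location. Message passing for bandlimited magnitude measurements is studied in \cite{Plabst}. To our knowledge, a noise tolerance independent of $N$ had not been proved for the sign problem at any fixed oversampling ratio, even one larger than two.

We use several ideas from elsewhere. Solving locally and then joining the pieces appears in phase retrieval for shift-invariant spaces \cite{CCSW}, and filters that suppress the signal band appear in modulo sampling \cite{RO}. Our passage to large distances is modelled on the theorem of Fr\"ohlich and Spencer on the Ising chain with inverse square couplings \cite{FS}, and on multiscale synchronization \cite{AMMSS}. The lower bound uses the principle, familiar in direct detection \cite{MS}, that discarding a binary choice costs at most one bit.

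\section{Problem Setup}

\textit{Notation.} Products of vectors are entry-wise, and $\|\cdot\|$ is the Euclidean or operator norm. Vectors in $\mathbb{R}^N$ are extended periodically to $\mathbb{Z}$. For a summable sequence $v$ we put $\hat v(\omega)=\sum_jv_je^{-\ii j\omega}$. A {\em pattern} is a vector $\bD$ with entries $\pm1$, which we identify with a diagonal matrix. A {\em kink} of $\bD$ is an index $j$ with $D_j\neq D_{j+1}$. It lies in an interval if both $j$ and $j+1$ do. If $I$ is an interval of $L$ sites, $I^{(a)}$ denotes $I$ extended by $aL$ sites on each side.

\textit{The signal space.} As in \cite{LRJN}, $\tau$ is even. We write
\[
d=\tau+1<N,\qquad \varepsilon=1-\frac dN,\qquad \omega_*=\frac{\pi d}{N},\qquad \omega_k=\frac{2\pi k}{N}.
\]
Thus $\varepsilon$ is the fraction of excess samples. Let $V\subset\mathbb{R}^N$ be the $d$-dimensional space of vectors whose discrete Fourier transform is supported on $|k|\le\tau/2$, that is, on the frequencies $|\omega_k|<\omega_*$. Let $\Pi$ be the orthogonal projection onto $V$, and $\Pi^\perp$ its complement. For $i\ne j$,
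\begin{equation}\label{Eq:Pi}
\Pi_{ij}=\frac{\sin(\omega_*(i-j))}{N\sin(\pi(i-j)/N)}.
\end{equation}

\textit{The noisy sign problem.} Let $\bF\in V$ and $\bs=\sign(\bF)$. We observe a vector $\by$ whose entries differ from those of $|\bF|$ by about $\sigma$, and we set
\[
\lambda=\log_2(1/\sigma).
\]
The values of $\tau$ and $\sigma$ are known. Since the global sign cannot be identified, the error of an estimator $\bF'=\bF'(\by)$ is
\[
\mathrm{MSE}(\bF')=\frac1N\,\E\min_\pm\|\bF'\pm\bF\|^2 .
\]

\section{The Recovery Threshold}\label{Sec:Threshold}

We state the main results here and defer every proof to the appendix. We use two assumptions.

\begin{itemize}
\item[A1] \textit{Random signal.} $\bF$ is a centered Gaussian vector with covariance $(N/d)\Pi$. Thus it is isotropic in $V$, and $\E F_j^2=1$.
\item[A2] \textit{Independent noise.} $y_j=\Phi(|F_j|,\xi_j)\geq0$, where $\Phi$ is measurable and $\xi_0,\dots,\xi_{N-1}$ are independent standard Gaussians, independent of $\bF$. Moreover,
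\[
\P\big(\,\big|y_j-|F_j|\big|>\sigma a\big)\le2e^{-a}\qquad\text{for all }a>0.
\]
\end{itemize}

\begin{Remark}
Any conditional law of $y_j$ given $|F_j|$ can be represented by a suitable $\Phi$, which need not be known. Hence A2 covers the model $\by=|\bF+\sigma\boldsymbol\eta|$ with independent standard Gaussian $\eta_j$, real or circular complex. The complex case is, up to scaling by $\sqrt N$, the model used in \cite{LRJN}. A2 also covers rounding of $|F_j|$ to a multiple of $\sigma$.
\end{Remark}

\begin{theorem}\label{Thm:Main}
For all $\delta\in(0,1)$ and $R>1$ there are $C_0,\sigma_0>0$ with the following property. Assume A1 and A2 with $\sigma\le\sigma_0$, let $\lambda^{C_0}\le N\le Rd$, and suppose that
\begin{equation}\label{Eq:Above}
N-\tau-1\ \geq\ \frac{(1+\delta)N}{\log_2(1/\sigma)}.
\end{equation}
Then the algorithm of Table \ref{Tab:Alg} returns a pattern $\bs'$ and an estimate $\bF'=\Pi(\bs'\by)$ with
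\begin{equation}\label{Eq:Main}
\frac1N\,\E\min_\pm\|(\bs'\pm\bs)\by\|^2\le\sigma^3\lambda^{C_0},
\qquad \mathrm{MSE}(\bF')\le5\sigma^2 .
\end{equation}
Given its filter coefficients, which do not depend on $\by$, it computes $\bs'$ in at most $2^{\lambda^{C_0}}N+N^{1+\delta}$ arithmetic operations.
\end{theorem}

By the first bound in \eqref{Eq:Main}, $\bF'$ differs by $o(\sigma)$ in root mean square from the estimate $\pm\Pi(\bs\by)$ that one would use if the signs were known. The next theorem shows that the constant $1$ in \eqref{Eq:Above} is optimal.

\begin{theorem}\label{Thm:Converse}
For every $\delta\in(0,1)$ there are $c_0,\sigma_0>0$ with the following property. Assume A1, and let $\by=|\bF+\sigma\boldsymbol\eta|$ with real or circular complex standard Gaussian noise. If $\sigma\le\sigma_0$, $N\geq1/c_0$ and
\[
N-\tau-1\ \le\ \frac{(1-\delta)N}{\log_2(1/\sigma)},
\]
then every estimator satisfies $\mathrm{MSE}(\bF')\geq c_0$.
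\end{theorem}

Thus, as the threshold is crossed, the optimal error drops from order one to $O(\sigma^2)$. When the noise is polynomially small in $N$, it need not be random, and every sign can be recovered.

\begin{theorem}\label{Thm:Exact}
For all $\delta>0$ and $R>1$ there are a constant $C_1$ and a polynomial time algorithm with the following property. Assume A1, $N\geq C_1$ and $(1+\delta)d\le N\le Rd$. With probability at least $1-1/N$, the algorithm returns $\bs$ or $-\bs$ for every input $\by$ with $\|\by-|\bF|\|_\infty\le N^{-C_1}$.
\end{theorem}

\begin{Remark}
For $N\le2\tau$ there are signals in $V$ that $|\bF|$ does not determine up to sign \cite{BCE}. Some restriction on the signal, such as A1, is therefore necessary in Theorems \ref{Thm:Main} and \ref{Thm:Exact}.
\end{Remark}

\section{Sign reconstruction from noisy magnitudes}\label{Sec:Alg}

Throughout this section the hypotheses of Theorem \ref{Thm:Main} hold, and $B=\lceil5000/\delta\rceil$. Positive constants $C,c$ and those in $O(\cdot)$ depend only on $\delta$ and $R$. The constant $C_0$ is taken large after all other constants are fixed, and $\sigma_0$ is taken small last. In particular $\sin\omega_*\geq2\min(\varepsilon,1/R)\geq1/\lambda$.

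A candidate pattern $\bt$ gives $\bt\by\approx\bD\bF$, where $\bD=\bt\bs$. We detect a wrong candidate through its energy outside the band, whose mean is
\[
\E\|\Pi^\perp\bD\bF\|^2=\frac{4N}{d}\sum_{D_i=1,\,D_j=-1}\Pi_{ij}^2 .
\]
By \eqref{Eq:Pi}, this is the energy of an Ising chain whose couplings decay like $|i-j|^{-2}$. Its short range part gives the signs on most short windows. Its tail lets us carry the sign across the remaining ones.

\subsection{Recovery on short windows}\label{Sec:Short}

Suppose that $\max(\sigma^{1/4},10/N)\le\gamma<\pi\varepsilon$, and let $n=\lceil32\lambda/\gamma^2\rceil$. Let $\hat h$ be the circular convolution of the indicator of $\{\omega_*+\gamma/2\le|\omega|\le\pi\}$ with the probability density proportional to $\cos^{2n}(\omega/2)$. This density has mass at most $(2n+1)e^{-n\gamma^2/16}\le\sigma$ outside $(-\gamma/2,\gamma/2)$. Hence $h$ is a real even filter supported on $[-n,n]$, and
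\[
0\le\hat h\le1,\qquad \hat h\le\sigma\ \text{ for }|\omega|\le\omega_*,\qquad \hat h\geq1-\sigma\ \text{ on }\Gamma=[\omega_*+\gamma,\,2\pi-\omega_*-\gamma].
\]
Let $H$ be convolution by $h$. By Parseval's identity,
\begin{equation}\label{Eq:Rows}
\|H\Pi\|\le\sigma,\qquad\text{and each row of $H-\Pi^\perp$ has squared norm at most }\sigma^2+\frac\gamma\pi+\frac2N\le\gamma .
\end{equation}

We take $\gamma=\lambda^{-G}$, where $G=G(\delta,R)\geq2$ is fixed in the proof of Lemma \ref{Lem:Short}. Let $\theta=(2n+2)\sigma\lambda^2$, and let $L_0$ be the least odd integer with $L_0\geq\lambda^2n$. Thus $L_0=\lambda^{O(1)}$ and $\theta=\sigma\lambda^{O(1)}$. For an interval $I$ of $L_0$ sites, a pattern $\bt$ on $I^{(4)}$ {\em passes} if
\begin{equation}\label{Eq:Pass}
|(H(\bt\by))_x|\le\theta\qquad\text{whenever }[x-n,x+n]\subset I^{(4)}.
\end{equation}

\begin{lemma}\label{Lem:Short}
With probability at least $1-\sigma^{B+1}$, the pattern $\bs$ passes, and every passing pattern agrees on $I^{(1)}$ with one of $\pm\bs$ except at $O(1)$ sites, each of which satisfies $\max(y_j,|F_j|)\le\sigma\lambda^{O(1)}$.
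\end{lemma}

The threshold \eqref{Eq:Above} enters here. A stretch of about $1/\varepsilon$ sites carries about $2^{1/\varepsilon}$ patterns and provides one test, which a wrong pattern survives with probability about $\sigma$.

\subsection{Tests at the edge of the band}\label{Sec:Edge}

Fix a real even Schwartz function $\chi$ whose Fourier transform is supported in $[-\frac12,\frac12]$, and such that
\begin{equation}\label{Eq:Chi}
\int_0^\infty\chi(x)^2\sin3x\,dx\neq0 .
\end{equation}
Any sufficiently wide dilate of a bandlimited real even Schwartz function with $\chi(0)=1$ will do. Indeed, integration by parts and the Riemann--Lebesgue lemma show that the integral tends to $1/3$ under dilation.

Let $\ell\geq1/\sigma$ be an odd integer and $L=\ell^{22}\le N/10$. Let $u$ range over the powers of two in $[\ell^{20},\ell^{21}]$, and let $K=\log_2\ell+O(1)$ be their number. Define
\[
\varphi_u(j)=u^{-1/2}\chi(j/u)\cos\Big(\big(\omega_*+\tfrac{3}{2u}\big)j\Big),
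\qquad
\cW_x({\bf v})=\Big(\sum_{|j|\le L}\varphi_u(j)v_{x+j}\Big)_u\in\mathbb{R}^K .
\]
The frequencies of $\varphi_u$ lie just outside the band, so $\cW_x(\bF)$ is negligible. A sign error over a long stretch, on the other hand, is visible at a positive fraction of the scales $u$. For an interval $I$ of $L$ sites, call a pattern on $I^{(2)}$ {\em balanced} if it takes each sign on at least $L/5$ sites of $I^{(1)}$.

\begin{lemma}\label{Lem:Edge}
For every fixed balanced pattern $\bD$ with at most $200$ kinks there is $x\in I^{(1)}$ such that
$\P\big(\|\cW_x(\bD\bF)\|\le a\sqrt K\big)\le(Ca)^{cK}$ for all $a>0$.
\end{lemma}

Given a current estimate $\bt$ of the signs, a pattern $\bD$ on $I^{(2)}$ with at most $100$ kinks is {\em accepted} as a correction if
\begin{equation}\label{Eq:Accept}
\|\cW_x(\bD\bt\by)\|\le\sigma^{1/5}\sqrt K\qquad\text{for all }x\in I^{(1)}.
\end{equation}

These tests must not be disturbed by the short errors made earlier, although the entries of $\bF$ have slowly decaying correlations. Call a random variable or event {\em $\rho$-local at $j$} if it is determined by $(F_i,\xi_i)$, $|i-j|\le\rho$. The following lemma substitutes for independence.

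\begin{lemma}\label{Lem:Dec}
Let $\rho$ be an integer with $C\le\rho\le N^{1/3}$. Let $\mathcal J$ be a subset of an interval of length at most $N/2$, and let $Y_j\geq0$ be $\rho$-local at $j$ for each $j\in\mathcal J$. Then, with $p=\rho^4$,
\begin{equation}\label{Eq:Dec}
\E\prod_{j\in\mathcal J}Y_j\le\prod_{j\in\mathcal J}(\E Y_j^p)^{1/p}.
\end{equation}
If $|\mathcal J|\le100$ and its points are at least $\rho^5$ apart, then \eqref{Eq:Dec} holds with $p=2$.
\end{lemma}

\subsection{The complete algorithm}

Let $\ell_0$ be the least odd integer with $\ell_0\geq1/\sigma$. For $k\geq1$ put $L_k=\ell_{k-1}^{22}$ and $\ell_k=\ell_{k-1}^{23}$. The {\em blocks} of level $k\geq0$ are the intervals $[iL_k,(i+1)L_k)$, $i\in\mathbb{Z}$.

At each level, every block $I$ receives a {\em patch} $\bt_I$, which is a pattern on a window containing $I^{(1)}$. To {\em glue} the patches, multiply each by $\pm1$ so that, for every $I$, the patches of $I$ and of its left neighbor agree on a majority of the sites of $I$. Then keep on each block the values of its own patch. Since $L_k$ is odd, this defines a pattern on $\mathbb{Z}$ up to a global sign, which has no effect on later tests. Only the blocks needed for the output on $[0,N)$ are computed.

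\begin{table}[ht]
\centering
\begin{tabular}{p{0.9\linewidth}}
\hline
{\bf Algorithm} Multiscale sign retrieval\\ \hline\hline
{\bf Input:} $\by$, $\tau$, $\sigma$.\\
1: For each block $I$ of level $0$, let $\bt_I$ be a pattern that passes \eqref{Eq:Pass}. Glue the patches to obtain $\bt^{(0)}$.\\
2: For $k=1,2,\dots$, as long as $\ell_{k-1}^{B/2}<N$:\\
\quad a: For each block $I$ of level $k$, find a pattern $\bD$ with the fewest kinks that is accepted in \eqref{Eq:Accept}, with $\ell=\ell_{k-1}$ and $\bt=\bt^{(k-1)}$.\\
\quad b: Glue the patches $\bt_I=\bD\bt^{(k-1)}$ to obtain $\bt^{(k)}$.\\
Searches are exhaustive, ties are broken lexicographically, and a failed search returns the all-ones pattern.\\
{\bf Output:} The restriction $\bs'$ of the last $\bt^{(k)}$ to $[0,N)$, and $\bF'=\Pi(\bs'\by)$.\\ \hline
\end{tabular}
\caption{The algorithm of Theorem \ref{Thm:Main}.}\label{Tab:Alg}
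\end{table}

For the analysis we separate local errors from errors of alignment. Put $\br^{(-1)}=\bs$. On each block $I$ of level $k$, let $\br^{(k)}$ be whichever of $\pm\bt_I$ agrees with $\br^{(k-1)}$ on a majority of $I$. A {\em defect} of level $k$ is a kink of $\bt^{(k)}\br^{(k)}$.

\begin{lemma}\label{Lem:Defect}
For every level $k$ that is performed and every site $j$,
\[
\P(j\text{ is a defect of level }k)\le\ell_k^{-B},
\qquad\text{and, if }k\geq1,\quad
\P\big(r_j^{(k)}\ne r_j^{(k-1)}\big)\le\ell_k^{-12}.
\]
\end{lemma}

So $\br^{(k)}$ stays close to $\bs$, while at the last level there is, with high probability, no defect in $[0,N)$. This yields Theorem \ref{Thm:Main}.

\section{Discussion}

For typical signals, the price of losing the signs is an excess fraction $(1+o(1))/\log_2(1/\sigma)$ of samples, however long the signal is. The result has three limitations. It is asymptotic in $\sigma$, and does not locate a threshold at moderate noise. Its constants are far too large for the algorithm to be practical. Finally, Lemma \ref{Lem:Edge} uses that the signal has energy up to a known edge of the band, so we make no claim for spectra that taper to zero. A practical algorithm with the same guarantee, and the dependence of the noise tolerance on the spectrum near its edge, remain open.

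\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Tools}

We use four published inequalities.
\begin{itemize}
\item \textit{Montgomery--Vaughan} \cite{MV}. If the points in the support of a finite sequence $v$ are at least $q$ apart, then $\int_\Gamma|\hat v|^2\geq(|\Gamma|-2\pi/q)\|v\|^2$ for every interval $\Gamma$.
\item \textit{Tur\'an--Nazarov} \cite{Naz}. If $v$ has $k\geq1$ nonzero entries and $\Gamma'\subset[0,2\pi]$ has positive measure, then $\sum_j|v_j|\le(C/|\Gamma'|)^{k-1}\sup_{\Gamma'}|\hat v|$, with $C$ absolute.
\item \textit{Videnskii} \cite{Vid}. For $0<\omega<\pi$, every trigonometric polynomial $T$ of degree at most $k$ satisfies $\max_{[-\omega,\omega]}|T'|\le C(\omega)k^2\max_{[-\omega,\omega]}|T|$.
\item \textit{Gaussian Brascamp--Lieb} \cite[Theorem 1(i)]{CDP}. Let $Z_1,\dots,Z_k$ be centered jointly Gaussian vectors. Suppose that $\Var\sum_j\langle a_j,Z_j\rangle\le p\sum_j\Var\langle a_j,Z_j\rangle$ for all vectors $a_j$. Then $\E\prod_jf_j(Z_j)\le\prod_j(\E f_j(Z_j)^p)^{1/p}$ for all measurable $f_j\geq0$.
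\end{itemize}
We also use two small ball bounds for a centered Gaussian vector $Z$. If its covariance has $k$ eigenvalues that are at least $b^2$, then the estimate $\P(\chi^2_k\le tk)\le(et)^{k/2}$ gives
\begin{equation}\label{Eq:Ball1}
\P(\|Z\|\le a\sqrt k)\le(2a/b)^k .
\end{equation}
If $Z\in\mathbb{R}^k$ has a covariance of norm at most $C$ and trace at least $ck$, then at least $ck/(2C)$ eigenvalues are at least $c/2$. Hence, with $C',c'>0$ depending only on $C,c$,
\begin{equation}\label{Eq:Ball2}
\P(\|Z\|\le a\sqrt k)\le(C'a)^{c'k}.
\end{equation}

\subsection{Proofs}

For a fixed pattern $\bD$, put $X=H\bD\bF$ and $M=\Pi^\perp\bD\Pi$. A pattern given only on an interval is extended arbitrarily. The covariance of $X$ is $(N/d)(H\bD\Pi)(H\bD\Pi)^T$. Since $M-M^T=\bD\Pi-\Pi\bD$,
\begin{equation}\label{Eq:Comm}
M_{ij}-M_{ji}=(D_i-D_j)\Pi_{ij}.
\end{equation}
Set $q=\lceil(1+\delta/4)/\varepsilon\rceil$. By \eqref{Eq:Above}, $q\le1+\lambda(1+\delta/4)/(1+\delta)$. The next two lemmas bound the probability that a fixed wrong pattern survives the filter.

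\begin{lemma}\label{Lem:Kinks}
Let $A$ be a set of $k\geq1$ kinks of $\bD$, and let $P$ be the probability that $|X_x|\le2\theta$ for all $x\in A\cup(A+1)$.
\begin{itemize}
\item[(i)] If $\sin\omega_*\geq b>0$ and $\gamma\le b^2/40$, then $P\le(C\theta)^{ck}$, where $C,c$ depend only on $b$.
\item[(ii)] If \eqref{Eq:Above} holds, $\varepsilon\le\delta/320$, $\gamma\le\lambda^{-2}$, and the points of $A$ are at least $q$ apart and lie in an interval of length $N/2$, then $P\le(4\theta\lambda^2)^k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $a\in A$ we have $\Pi_{a,a+1}\geq b/\pi$. By \eqref{Eq:Comm}, row $a$ or row $a+1$ of $M$ has norm at least $b/\pi$. By \eqref{Eq:Rows}, the same row of $H\bD\Pi$ has norm at least $b/(2\pi)$. So at least $k/2$ distinct coordinates of $X$ in $A\cup(A+1)$ have variance at least $b^2/(4\pi^2)$. Their covariance has norm at most $N/d\le\pi/b$, and \eqref{Eq:Ball2} applies.

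(ii) Let $v$ be a real unit vector supported on $A$. Put $g=Hv$ and $\mu=\langle v,g\rangle=\frac1{2\pi}\int\hat h|\hat v|^2$. The Montgomery--Vaughan inequality on $\Gamma$ gives
\[
\mu\geq(1-\sigma)(\varepsilon-\gamma/\pi-1/q)\geq\delta\varepsilon/8 .
\]
Also $\|g\|^2\le\mu$, $\|g|_A\|\geq\mu$ and $\|\Pi g\|\le\sigma$. Let $(\nabla f)_j=f_j+f_{j+1}$. The symbol of $\nabla$ has modulus at most $2$ everywhere, and at most $\pi\varepsilon$ outside the band. So $\|\nabla f\|\le2\|\Pi f\|+\pi\varepsilon\|f\|$. At a kink $a$ we have $|(\nabla\bD g)_a|=|g_a-g_{a+1}|$, and thus $2|g_a|\le|(\nabla\bD g)_a|+|(\nabla g)_a|$. Consequently
\[
2\mu\le\|\nabla\bD g\|+\|\nabla g\|\le2\|\Pi\bD g\|+2\sigma+2\pi\varepsilon\sqrt\mu .
\]
Since $\varepsilon\le\delta/320$, the last term is at most $\mu$. Hence $\|\Pi\bD g\|\geq\mu/2-\sigma\geq\lambda^{-2}$, and $\Var\langle v,X\rangle\geq\lambda^{-4}$. As $v$ was arbitrary, \eqref{Eq:Ball1} applies to $X|_A$ with $b=\lambda^{-2}$.
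\end{proof}

\begin{lemma}\label{Lem:Mixed}
Let $m\geq2$ be a fixed even integer and $\gamma\le\lambda^{-3(m+2)^2}$. Suppose that $\bD$ has one sign on a set $U$ of $2m$ consecutive sites and the other sign on a set $A$ of $m$ sites, where $A\cup U$ has diameter at most $\lambda^2$. Then
\[
\P\big(|X_x|\le2\theta\text{ for all }x\in A\cup U\big)\le\big(C\theta\lambda^{(m+2)^2}\big)^{m/2}.
\]
\end{lemma}

\begin{proof}
Constants here may depend on $m$. We first show that the $2m\times m$ submatrix $\Pi_{U,A}$ has least singular value at least $b=\lambda^{-(m+2)^2}$. Translate so that $U=\{0,\dots,2m-1\}$. For a real unit vector $v$ on $A$, put
\[
z=e^{\ii\omega_*},\qquad\Omega(x)=\prod_{a\in A}(x-a),\qquad Q(x)=\sum_{a\in A}v_az^{-a}\frac{\Omega(x)}{x-a}.
\]
Let $\bar Q$ be the polynomial with conjugate coefficients, and let $f(x)=z^xQ(x)-\bar z^x\bar Q(x)$. Then
\begin{equation}\label{Eq:f}
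f(x)=2\pi\ii\,\Omega(x)\sum_{a\in A}\frac{\sin(\omega_*(x-a))}{\pi(x-a)}v_a,\qquad x\in U.
\end{equation}
Give polynomials of degree less than $m$ the maximum norm on $\{0,\dots,m-1\}$. Since $|Q(a)|=|v_a\Omega'(a)|\geq|v_a|$, Lagrange interpolation shows that $Q$ has norm at least $c\lambda^{-2m}$. With $T$ the shift $x\mapsto x+1$,
\[
(T-\bar z)^mf=z^x(zT-\bar z)^mQ .
\]
Now $zT-\bar z=(z-\bar z)+z(T-1)$, where $|z-\bar z|\geq1/\lambda$ and $(T-1)^m=0$ on these polynomials. So its inverse has norm at most $C\lambda^m$. It follows that $\max_U|f|\geq c\lambda^{-m^2-2m}$. Since $|\Omega|\le\lambda^{2m}$ on $U$, one of the sums in \eqref{Eq:f} has modulus at least $c\lambda^{-m^2-4m}$. By \eqref{Eq:Pi}, that sum is $(\Pi v)_x+O(1/N)$. As $N\geq\lambda^{C_0}$, the claim follows.

By \eqref{Eq:Comm}, $M_{U,A}-(M_{A,U})^T=\pm2\Pi_{U,A}$. By Weyl's inequality, one of the two matrices on the left has $m/2$ singular values that are at least $b$. The same then holds for the matrix formed by the rows $A\cup U$ of $M$. By \eqref{Eq:Rows}, replacing $M$ by $H\bD\Pi$ changes this matrix by at most $\sqrt{3m\gamma}\le b/2$ in norm. Now apply \eqref{Eq:Ball1}.
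\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{Lem:Short}]
Each $(H\bF)_j$ has variance at most $\sigma^2$. So, outside an event of probability $\lambda^{O(1)}e^{-\lambda^2}\le\sigma^{B+2}$, both $|(H\bF)_j|$ and $|y_j-|F_j||$ are at most $\sigma\lambda^2$ on $I^{(4)}$. Assume this. Since $|h_j|\le1$, the pattern $\bs$ passes, and if $\bt$ passes then $\bD=\bt\bs$ satisfies
\begin{equation}\label{Eq:Survive}
|(H\bD\bF)_x|\le2\theta\qquad\text{whenever }[x-n,x+n]\subset I^{(4)}.
\end{equation}

\textit{Step 1: few clusters of kinks.} For an interval $J\subset I^{(4)}$, let $\kappa(J)$ be the largest number of kinks of $\bD$ in $J$ that are pairwise at least $q$ apart. A greedy choice covers the kinks in $J$ by at most $\kappa(J)$ intervals of $q$ sites. Hence at most $2(9L_02^q)^k$ patterns on $J$ have $\kappa(J)\le k$.

Let $J_i$ be $I^{(3)}$ extended by $in$ sites on each side, for $0\le i\le\lambda^2$. If $\kappa(J_0)\geq1$, then some $i\le\lambda^2-1$ satisfies
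\begin{equation}\label{Eq:Slow}
\kappa(J_{i+1})\le(1+\delta/4)\kappa(J_i),
\end{equation}
because $(1+\delta/4)^{\lambda^2-1}>9L_0$. Fix $i$ and $k=\kappa(J_i)$. The values of $H\bD\bF$ on $J_i$ involve only the restriction of $\bD$ to $J_{i+1}$, and at most $2(9L_02^q)^{(1+\delta/4)k}$ restrictions satisfy \eqref{Eq:Slow}. If $\varepsilon\le\delta/320$, Lemma \ref{Lem:Kinks}(ii) bounds the probability that one of them satisfies \eqref{Eq:Survive} on $J_i$ by
\[
2\Big(\lambda^{O(1)}\sigma^{1-(1+\delta/4)^2/(1+\delta)}\Big)^k,
\]
where the exponent of $\sigma$ is positive. If $\varepsilon>\delta/320$, then $q=O(1)$ and $\sin\omega_*\geq c$, and Lemma \ref{Lem:Kinks}(i) gives $2(\lambda^{O(1)}\sigma^c)^k$. In both cases the bound is at most $2\sigma^{c_1k}$ for small $\sigma$. Here $c_1=c_1(\delta,R)>0$ does not depend on $G$, which affects only the powers of $\lambda$. We may therefore fix
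\[
\kappa_0=\lceil(B+3)/c_1\rceil,\qquad m=2(2\kappa_0+B+3),\qquad G=3(m+2)^2 .
\]
Sum over $i$ and $k\geq\kappa_0$. Outside an event of probability $\sigma^{B+2}$, every $\bD$ satisfying \eqref{Eq:Survive} has $\kappa(I^{(3)})<\kappa_0$.

\textit{Step 2: few wrong signs.} At most $\sigma^{-2\kappa_0}$ patterns on $I^{(3)}$ have $\kappa(I^{(3)})<\kappa_0$. Call such a pattern {\em mixed} if $I^{(2)}$ contains sets $A,U$ as in Lemma \ref{Lem:Mixed}. The probability that some mixed pattern satisfies \eqref{Eq:Survive} on $I^{(2)}$ is at most $\sigma^{-2\kappa_0+m/2}\lambda^{O(1)}\le\sigma^{B+2}$. Exclude this event too, and let $\bt$ pass.

Then $\bD$ has at most $\kappa_0q=O(\lambda)$ kinks in $I^{(2)}$. So each of the two components of $I^{(2)}\setminus I^{(1)}$ contains $4n$ consecutive sites of constant sign. Let $J$ be the smallest interval containing both stretches. Call a maximal constant run in $J$ {\em long} if it has at least $2m$ sites. The first and last runs are long, and the short runs have total length $O(\lambda)$. As $\bD$ is not mixed, consecutive long runs have the same sign. Replacing $\bt$ by $-\bt$ if necessary, we take this sign to be $+1$.

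Every site of $S=\{j\in J:D_j=-1\}$ lies in a short run, hence within $2m$ of a kink. So $S$ is a union of at most $\kappa_0$ sets of diameter $O(\lambda)$, each within distance $O(\lambda)$ of a long run. As $\bD$ is not mixed, each has fewer than $m$ sites, and $|S|<\kappa_0m$.

\textit{Step 3: wrong signs occur only at small entries.} Let $v=\bF{\bf 1}_S$. Then $(Hv)_x=0$ unless $x$ is within $n$ of $S$. In that case $[x-n,x+n]\subset J$, and $(Hv)_x=\frac12(H\bF-H\bD\bF)_x$. Hence
\[
\int_\Gamma|\hat v|^2\le8\pi\|Hv\|^2\le\sigma^2\lambda^{O(1)}.
\]
Since $|\Gamma|\geq1/\lambda$, we have $|\hat v|\le\sigma\lambda^{O(1)}$ on at least half of $\Gamma$. As $|S|=O(1)$, the Tur\'an--Nazarov inequality gives $|F_j|\le\sigma\lambda^{O(1)}$ on $S$. The bound on $y_j$ follows. The excluded events have total probability at most $3\sigma^{B+2}\le\sigma^{B+1}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{Lem:Edge}]
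Define the companion sequence
\[
\psi_u(j)=u^{-1/2}\chi(j/u)\sin\Big(\big(\omega_*-\tfrac{3}{2u}\big)j\Big).
\]
By Poisson summation, on $[-\pi,\pi]$ the function $\hat\varphi_u$ is supported where $|\omega|-\omega_*\in[1/u,2/u]$, and $\hat\psi_u$ where $\omega_*-|\omega|\in[1/u,2/u]$. So the $N$-periodizations of their translates lie in $V^\perp$ and $V$ respectively. Also, the $\varphi_u$ are orthogonal in $\ell^2(\mathbb{Z})$. Thus for every unit vector $(e_u)\in\mathbb{R}^K$,
\begin{equation}\label{Eq:Packets}
\Big\|\sum_ue_u\varphi_u\Big\|\le C,\qquad
\Big\|\sum_ue_u\varphi_u\Big\|_\infty\le C\ell^{-10}.
\end{equation}
Since $\chi$ is a Schwartz function and $L/u\geq\ell$,
\begin{equation}\label{Eq:Tails}
\sum_{|j|>L}\big(|\varphi_u(j)|+|\psi_u(j)|\big)\le\ell^{-2}.
\end{equation}
The partial sums of $\sin2\omega_*j$ are at most $1/\sin\omega_*\le\lambda$ in modulus. Summation by parts and a Riemann sum give
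\begin{align}
\sum_j\sign(j)\varphi_u(j)\psi_u(j)&=\frac1u\sum_{j\geq1}\chi(j/u)^2\big(\sin2\omega_*j-\sin(3j/u)\big)\notag\\
&=-\int_0^\infty\chi(x)^2\sin3x\,dx+O(\lambda/u).\label{Eq:Jump}
\end{align}
For a constant $\Lambda\geq2$, the sum of $|\varphi_u\psi_u|$ outside $2u/\Lambda\le|j|\le\Lambda u$ is at most $C/\Lambda$. By \eqref{Eq:Chi} and \eqref{Eq:Jump}, we can therefore fix $\Lambda$ so that the condition
\begin{equation}\label{Eq:Step}
D_{x+j}\sign(j)\ \text{ is constant on }\ 2u/\Lambda\le|j|\le\Lambda u
\end{equation}
implies $|\sum_{|j|\le L}D_{x+j}\varphi_u(j)\psi_u(j)|\geq c$.

Coordinate $u$ of $\cW_x(\bD\bF)$ is $\langle w,\bF\rangle$, where $w_{x+j}=D_{x+j}\varphi_u(j){\bf 1}_{|j|\le L}$. Its variance is at least $\|\Pi w\|^2$. Pair $w$ with the periodization of $\psi_u(\cdot-x)$, which lies in $V$ and has bounded norm. By \eqref{Eq:Tails}, the variance is at least $c$ whenever \eqref{Eq:Step} holds.

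It remains to find one $x$ that satisfies \eqref{Eq:Step} at many scales. As $\bD$ is balanced, $I^{(1)}$ contains two constant runs of opposite signs, each with at least $L/1005$ sites. The set $A$ of kinks between them has odd size. Call $u$ {\em regular} if no two kinks of $\bD$ have distance in $[u/\Lambda,2\Lambda u]$. All but $O(1)$ scales are regular. At a regular scale, being at distance less than $u/\Lambda$ is an equivalence relation on the kinks. The two runs are longer than $u$, so $A$ is a union of classes, and one of these classes has odd size. Every $x$ in that class satisfies \eqref{Eq:Step}.

Since $|A|\le200$, some $x\in A$ satisfies \eqref{Eq:Step} for at least $K/400$ scales. For this $x$ the covariance of $\cW_x(\bD\bF)$ has trace at least $cK$. Its norm is at most $C$ by \eqref{Eq:Packets}, and \eqref{Eq:Ball2} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{Lem:Dec}]
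Let $\mathcal G_j$ be the real span of the variables $F_i$, $|i-j|\le\rho$. An element $Z=\sum_{|i|\le\rho}v_iF_{j+i}$ has variance $d^{-1}\sum_{|k|\le\tau/2}|\hat v(\omega_k)|^2$. The band $[-\omega_*,\omega_*]$ is a union of intervals of length $2\pi/R$, so Videnskii's inequality holds on it with a constant depending only on $R$. Hence $|\hat v|^2$ is at least half its maximum over the band on a subinterval of length $c/\rho^2$. That subinterval contains at least $c'N/\rho^2$ of the $\omega_k$, and so
\begin{equation}\label{Eq:Sup}
\max_{|\omega|\le\omega_*}|\hat v(\omega)|^2\le C\rho^2\Var Z .
\end{equation}

Choose an orthonormal basis of $\mathcal G_0$. It has at most $2\rho+1$ elements, and its translate by $j$ is an orthonormal basis of $\mathcal G_j$. By \eqref{Eq:Sup} and Parseval's identity, the translates of one basis element have a covariance matrix of norm at most $C\rho^2$. By the Cauchy--Schwarz inequality, for all $Z_j\in\mathcal G_j$,
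\[
\Var\sum_{j\in\mathcal J}Z_j\le C\rho^3\sum_{j\in\mathcal J}\Var Z_j\le\rho^4\sum_{j\in\mathcal J}\Var Z_j .
\]

Next let $Z\in\mathcal G_j$ and $Z'\in\mathcal G_{j'}$ have unit variance, with $0<|j-j'|\le N/2$. Their covariance is $d^{-1}\sum_{|k|\le\tau/2}g(\omega_k)e^{\ii\omega_k(j-j')}$, where $g$ is a trigonometric polynomial of degree at most $2\rho$. On the band, $|g|\le C\rho^2$ by \eqref{Eq:Sup}, and so $|g'|\le C\rho^4$. Partial sums of $e^{\ii\omega_k(j-j')}$ have modulus at most $N/(2|j-j'|)$. Summation by parts bounds the covariance by $C\rho^4/|j-j'|$. For at most $100$ points that are $\rho^5$ apart, the variance inequality therefore holds with the constant $1+C/\rho\le2$.

For linear combinations of the $\xi_i$ in the same windows, the two variance inequalities hold with constants $2\rho+1$ and $1$. As the $\xi_i$ are independent of $\bF$, the Gaussian Brascamp--Lieb inequality gives both claims.
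\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{Lem:Defect}]
We begin with three consequences of the construction.

First, put $\rho_0=7L_0\le\ell_0$, and $\rho_k=\ell_k$ for $k\geq1$. Up to sign, a patch depends only on $\by$ and on the products $t_i^{(k-1)}t_{i+1}^{(k-1)}$ in its window. By induction, $r_j^{(k)}$, $r_{j+1}^{(k)}$ and $t_j^{(k)}t_{j+1}^{(k)}$ are $\rho_k$-local at $j$. So is the event that $j$ is a defect of level $k$.

Second, the map $(\bF,\boldsymbol\xi)\mapsto(-\bF,\boldsymbol\xi)$ preserves the joint law, fixes $\by$, and almost surely changes the sign of every $\br^{(k)}$.

Third, call a block $I$ of level $k$ {\em good} if one of $\pm\bt_I$ differs from $\br^{(k-1)}$ at fewer than $L_k/4$ sites of $I^{(1)}$. This oriented patch equals $\br^{(k)}$ on $I$. The oriented patches of two adjacent good blocks differ at fewer than $L_k/2$ sites of either block, so gluing gives them the same sign. Since $\bt^{(k)}\br^{(k)}$ is constant on each block, defects occur only at the boundary of a block that is not good.

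\textit{Level zero.} By Lemma \ref{Lem:Short}, a defect at $j$ has probability at most $2\sigma^{B+1}\le\ell_0^{-B}$. The same lemma, together with $\P(|F_j|\le a)\le a$ and $\E y_j^4\le C$, gives
\begin{equation}\label{Eq:Base}
\E\big[y_j^2\,{\bf 1}\{r_j^{(0)}\ne s_j\}\big]\le\sigma^3\lambda^{O(1)}.
\end{equation}

\textit{Induction step.} Let $k\geq1$, and assume the lemma at all lower levels. Write $\ell=\ell_{k-1}$, $L=L_k$, $\bt=\bt^{(k-1)}$ and $\br=\br^{(k-1)}$. Since $\ell^{B/2}<N$, the size conditions of Lemmas \ref{Lem:Edge} and \ref{Lem:Dec} hold below. Decompose
\[
\br\by-\bF=\sum_{i=0}^{k-1}\Delta^{(i)},\qquad
\Delta^{(0)}=\br^{(0)}\by-\bF,\qquad
\Delta^{(i)}=(\br^{(i)}-\br^{(i-1)})\by\quad(i\geq1).
\]
Each $\Delta_j^{(i)}$ is $\rho_i$-local at $j$ and has a symmetric law. Its second moment is at most $C\sigma^2$ for $i=0$, by A2 and \eqref{Eq:Base}. It is at most $C\ell_i^{-6}$ for $i\geq1$, by the induction hypothesis and the Cauchy--Schwarz inequality. In both cases
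\begin{equation}\label{Eq:Var}
\rho_i^4\,\E(\Delta_j^{(i)})^2\le1/\ell_i .
\end{equation}

Fix a block $I$ of level $k$. Let $\mathcal D$ be the set of patterns on $I^{(2)}$ with at most $200$ kinks. There are $\ell^{O(1)}$ pairs $(\bD,x)\in\mathcal D\times I^{(1)}$. We claim that each of the following events fails with probability at most $\ell^{-25B}$.
\begin{itemize}
\item[(a)] $I^{(2)}$ does not contain $100$ defects of level $k-1$ that are pairwise at least $\ell^5$ apart.
\item[(b)] $y_j,|F_j|\le\ell/2$ on $I^{(2)}$, and $\|\cW_x(\bF)\|\le\sqrt K/\ell$ for all $x\in I^{(1)}$.
\item[(c)] For every balanced $\bD\in\mathcal D$, some $x\in I^{(1)}$ has $\|\cW_x(\bD\bF)\|>2\sigma^{1/5}\sqrt K$.
\item[(d)] $\|\cW_x(\bD(\br\by-\bF))\|\le4\sigma^{1/4}\sqrt K$ for all $\bD\in\mathcal D$ and $x\in I^{(1)}$.
\end{itemize}

For (a), Lemma \ref{Lem:Dec} with $\rho=\ell$ and $p=2$ bounds the failure probability by $(5L)^{100}\ell^{-50B}$. For (b), the periodized $\varphi_u$ is orthogonal to $\bF$, so by \eqref{Eq:Tails} each coordinate of $\cW_x(\bF)$ has variance at most $\ell^{-4}$. Gaussian tails and A2 then give a failure probability of at most $\ell^{O(1)}e^{-\ell/4}$. For (c), Lemma \ref{Lem:Edge} gives $\ell^{O(1)}(C\sigma^{1/5})^{cK}$. As $K\geq\frac12\log_2\ell$, this is below any fixed negative power of $\ell$ once $\sigma$ is small.

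For (d), put $Y_j^{(i)}=\Delta_j^{(i)}{\bf 1}\{|\Delta_j^{(i)}|\le\ell\}$. These variables are centered by symmetry, and on (b) they equal $\Delta_j^{(i)}$ throughout $I^{(2)}$. Fix $\bD$, $x$, $i$ and a unit vector $e\in\mathbb{R}^K$. By \eqref{Eq:Packets},
\[
\langle e,\cW_x(\bD Y^{(i)})\rangle=\sum_ja_jY_j^{(i)},\qquad\|a\|\le C,\quad\|a\|_\infty\le C\ell^{-10},
\]
with deterministic $a$. Let $p=\rho_i^4\le\ell^4$ and $\beta=\sqrt{K\ell_i}\le\ell$, so that $p\beta|a_jY_j^{(i)}|\le C\ell^{-4}\le1$. A centered variable $Z$ with $|Z|\le1$ satisfies $\E e^Z\le\exp(\E Z^2)$. Hence Lemma \ref{Lem:Dec} and \eqref{Eq:Var} give
\[
\E\exp\Big(\beta\sum_ja_jY_j^{(i)}\Big)\le\exp\Big(p\beta^2\sum_ja_j^2\,\E(Y_j^{(i)})^2\Big)\le e^{CK}.
\]
Apply Markov's inequality for each $e$ in a $\frac12$-net of the unit sphere with at most $5^K$ points. We obtain
\[
\P\big(\|\cW_x(\bD Y^{(i)})\|>2\ell_i^{-1/4}\sqrt K\big)\le\exp\big((C-\ell_i^{1/4})K\big).
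\]
The sum of these probabilities over $i$, $\bD$ and $x$ is at most $\ell^{O(1)}\exp((C-\sigma^{-1/4})K)$, which is again below any fixed negative power of $\ell$. Since $\sum_i\ell_i^{-1/4}\le2\sigma^{1/4}$, the claim for (d) follows. None of the constants depends on $k$.

Assume (a)--(d), which hold together with probability at least $1-\ell^{-24B}$. By (a), the kinks of $\bt\br$ in $I^{(2)}$ are covered by fewer than $100$ disjoint intervals of $\ell^5$ sites. Replace the kinks in each interval by one kink or none, according to their parity. This gives a pattern $\bD_0$ with at most $100$ kinks that equals $\bt\br$ outside a set of at most $100\ell^5$ sites. For every $\bD$ with at most $100$ kinks we have $\bD\bD_0\in\mathcal D$. So (b), (d) and \eqref{Eq:Packets} give, for all $x\in I^{(1)}$,
\begin{equation}\label{Eq:Compare}
\|\cW_x(\bD\bt\by)-\cW_x(\bD\bD_0\bF)\|\le(C\ell^{-4}+4\sigma^{1/4})\sqrt K\le\tfrac12\sigma^{1/5}\sqrt K .
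\end{equation}
By (b) and \eqref{Eq:Compare}, $\bD_0$ is accepted, so the search succeeds. By (c) and \eqref{Eq:Compare}, if $\bD$ is accepted then $\bD\bD_0$ is not balanced. The patch $\bD\bt$ therefore differs from one of $\pm\br$ at fewer than $L/5+100\ell^5<L/4$ sites of $I^{(1)}$, and $I$ is good. A defect of level $k$ at a given site thus has probability at most $2\ell^{-24B}\le\ell_k^{-B}$.

If in addition $I^{(2)}$ contains no defect of level $k-1$, then $\bD_0$ is constant. The algorithm then chooses a constant correction, and $\br^{(k)}=\br$ on $I$. Hence
\[
\P\big(r_j^{(k)}\neq r_j^{(k-1)}\big)\le5L\ell^{-B}+\ell^{-24B}\le\ell_k^{-12}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Main}]
Let $k$ be the last level, so that $N\le\ell_k^{B/2}$. By Lemma \ref{Lem:Defect}, the probability of a defect of level $k$ in $[0,N)$ is at most $N\ell_k^{-B}\le\sigma^{B/2}$. If there is none, then $\bs'=\pm\br^{(k)}$ on $[0,N)$. Moreover $\P(r_j^{(k)}\ne r_j^{(0)})\le\sum_{i\geq1}\ell_i^{-12}\le\sigma^{12}$. By \eqref{Eq:Base} and the Cauchy--Schwarz inequality,
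\[
\frac1N\,\E\min_\pm\|(\bs'\pm\bs)\by\|^2\le\sigma^3\lambda^{O(1)}+C\sigma^6+C\sigma^{B/4}\le\sigma^3\lambda^{C_0}.
\]
Next, $\|\bF'\pm\bF\|\le\|(\bs'\pm\bs)\by\|+\|\by-|\bF|\|$, and $\E(y_j-|F_j|)^2\le4\sigma^2$ by A2. So $\mathrm{MSE}(\bF')\le(2+o(1))^2\sigma^2\le5\sigma^2$.

Each level is needed on $O(N)$ sites. Level $0$ examines $2^{9L_0}$ patterns per block, at a total cost of at most $2^{\lambda^{C_0}}N$. Level $i\geq1$ examines at most $2(5L_i)^{100}$ patterns per block, each at cost $O(L_i^2K)$. Its cost per site is thus at most
\[
L_i^{103}=\ell_{i-1}^{2266}\le N^{4532/B}\le N^{0.91\delta}.
\]
There are $O(\log\log N)$ such levels, so together they cost at most $N^{1+\delta}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Converse}]
We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information, in bits. Terms $o(1)$ tend to zero with $\sigma$, uniformly in $N$ and $\tau$. By symmetry of the noise we may take $\by=\big||\bF|+\sigma\boldsymbol\eta\big|$. Let $\nu^2=\sigma^2\E(\mathrm{Re}\,\eta_j)^2\in\{\sigma^2,\sigma^2/2\}$ and ${\bf U}=|\bF|+\sigma\,\mathrm{Re}\,\boldsymbol\eta$.

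Attaching a fair random sign to $|U_j|$ adds one bit of differential entropy and gives a variable of variance $1+\nu^2$. Also $\P(U_j<0)=o(1)$. Therefore
\[
\mathsf h(U_j)\le\mathsf h(|U_j|)+\mathsf H(\sign U_j)\le\tfrac12\log_2(2\pi e)-1+o(1).
\]
The vector $\by$ is a function of ${\bf U}$ and the independent vector $\mathrm{Im}\,\boldsymbol\eta$. Hence
\[
\mathsf I(\bF;\by)\le\mathsf I(\bF;{\bf U})\le\sum_j\Big(\mathsf h(U_j)-\tfrac12\log_2(2\pi e\nu^2)\Big)\le N\big(\log_2(1/\nu)-1+o(1)\big).
\]
By dominated convergence, $\E\|\bs\by-\bF\|^2=(1+o(1))\nu^2N$. So the Gaussian rate distortion bound in $V$, applied to the estimate $\Pi(\bs\by)$, gives
\[
\mathsf I(\bF;\by,\bs)\geq d\big(\log_2(1/\nu)-o(1)\big).
\]
Subtract the two bounds, and use $\log_2(1/\nu)\le\lambda+\frac12$ and $\varepsilon\le(1-\delta)/\lambda$. This gives
\begin{equation}\label{Eq:Entropy}
\mathsf H(\bs\mid\by)=\mathsf I(\bF;\bs\mid\by)\geq N\big(1-\varepsilon\log_2(1/\nu)-o(1)\big)\geq\delta N/2 .
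\end{equation}

Suppose that $\mathrm{MSE}(\bF')<c_0$, and multiply $\bF'$ by its best global sign. A wrong sign at $j$ requires either $|F_j|\le c_0^{1/3}$ or an error of at least $c_0^{1/3}$ at $j$. So the expected fraction of wrong signs is at most $2c_0^{1/3}$. The pattern $\bs$ is determined by $\by$, the global sign and the set of wrong signs. With $h_2$ the binary entropy function, concavity gives
\[
\mathsf H(\bs\mid\by)\le1+Nh_2(2c_0^{1/3})\le N\big(c_0+h_2(2c_0^{1/3})\big).
\]
For small $c_0=c_0(\delta)$ this contradicts \eqref{Eq:Entropy}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Exact}]
Here $\sin\omega_*\geq b$ for some $b=b(\delta,R)>0$. Build the filter of Section \ref{Sec:Short} with $\sigma=N^{-C_1}$ and the constant $\gamma=b^2/40$. Then $n=O(\log N)$. Let $\theta=(2n+2)\sigma\lambda^2$ as before. The algorithm returns a pattern $\bt\in\{\pm1\}^N$ with $\|H(\bt\by)\|_\infty\le\theta$, if one exists. Each constraint involves $2n+1$ cyclically consecutive signs. Enumerating the first $2n$ signs, and applying dynamic programming with the latest $2n$ signs as the state, takes $N2^{O(n)}=N^{O(1)}$ operations.

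With probability at least $1-1/(2N)$ we have $\|H\bF\|_\infty\le\sigma\lambda^2$. Then, for every admissible $\by$, the pattern $\bs$ is feasible, and every feasible $\bt$ has $\|H\bD\bF\|_\infty\le2\theta$ with $\bD=\bt\bs$. The last condition does not involve $\by$. At most $2N^k$ patterns have $k$ kinks on the cycle. By Lemma \ref{Lem:Kinks}(i), the probability that a nonconstant pattern satisfies the condition is at most
\[
\sum_{k\geq1}2N^k(C\theta)^{ck}.
\]
Since $C$ and $c$ depend only on $b$, this is at most $1/(2N)$ when $C_1$ is large enough.
\end{proof}

\end{document}
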